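# Fully Corrective Frank-Wolfe for the k-Support Norm: Linear Convergence at the Price of Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully corrective Frank-Wolfe method k-FCFW was proposed as a linearly convergent alternative to proximal gradient methods for k-support-norm regularization. Its existing analysis needs all generated atoms to be linearly independent, which limits it to runs of at most $p$ steps in dimension $p$. We determine how the method behaves without that assumption. It converges linearly for every smooth convex loss, in $O(\binom pk\ln(1/\epsilon))$ iterations when the smoothness constant is of the order of the regularization parameter. We then show that the combinatorial factor is real. On an explicit strongly convex instance, the method runs through $\lfloor(p-1)/(k-1)\rfloor^{k-1}$ supports for each constant-factor decrease of the error. With a bounded condition number it can still need $\Omega(2^k\ln(1/\epsilon))$ iterations, while proximal gradient needs $O(\ln(1/\epsilon))$. For any family of groups of equal size, the logarithm of the worst-case constant equals the VC dimension of the family up to a logarithmic factor. The same construction shows that the classical fully corrective method is exponentially slow on the product of a cube and a disc, although it is fast on each factor.

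## 1 Introduction

Sparse models with correlated features are often fitted with a norm that lies between $\ell_1$ and $\ell_2$. Let $\mathcal G$ be a family of subsets, called groups, that covers the $p$ coordinates. The latent group norm [Jacob *et al.*, 2009] is

$$\|w\|_{\mathcal G}:=\min\Big\{\sum_{g\in\mathcal G}\|v_g\| : \mathrm{supp}(v_g)\subseteq g,\ \sum_g v_g=w\Big\},$$

where $\|\cdot\|$ is the Euclidean norm. If $\mathcal G$ consists of all sets of size $k$, this is the k-support norm [Argyriou *et al.*, 2012]. We study the model

$$F^*=\min_w F(w),\qquad F(w):=f(w)+\lambda\|w\|_{\mathcal G}^2, \tag{1}$$

with $\lambda>0$ and a smooth convex loss $f$.

**Motivation** Liu *et al.* [2016] introduced k-FCFW to solve (1) for the k-support norm without the search required by its proximity operator. They stated a linear convergence rate and asked for an extension to generic group norms. Their theorem assumes a positive lower bound on the smallest singular value of a matrix that holds every atom generated so far. The proof uses this as a quantitative form of linear independence, which fails once more than $p$ distinct atoms have been collected. It therefore remains to decide whether k-FCFW converges linearly at all, and whether its rate is competitive with that of proximal gradient.

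**Challenge and Contribution** The k-support ball has both flat faces and curved directions, so neither the theory for polytopes nor the theory for strongly convex sets applies. We show that the interaction of the two features decides the rate. Curvature makes old atoms obsolete, and replacing them on a flat face can take exponentially many steps. Our results are as follows.

- The method converges linearly for every group family, without strong convexity or any nondegeneracy condition. The constant is proportional to $|\mathcal G|$ (Theorem 1).
- For the k-support norm the worst-case constant is $(p/k)^{\Theta(k)}$ when $p\ge2k\ge4$. It is exponential in $k$ even for a bounded condition number (Theorem 2).
- For every family of equal-size groups with VC dimension $D\ge2$, the constant lies between $2^D$ and $(ep/D)^D$, up to absolute factors (Theorem 3).
- One curved direction suffices to destroy the polynomial rate of the fully corrective method on the cube (Theorem 4).

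The lower bounds are the main contribution. Each holds on one fixed instance for all accuracies.

## 2 Related Work

### 2.1 k-Support-Norm Regularized Learning

Argyriou *et al.* [2012] introduced the norm and computed its proximity operator. McDonald *et al.* [2014] reduced the cost of that operator to $O(p\log p)$. For norm-regularized problems, conditional gradient methods have a general $O(1/t)$ guarantee [Harchaoui *et al.*, 2015]. The linear rate of Liu *et al.* [2016] was intended to improve on it.

### 2.2 Frank-Wolfe Method

The fully corrective method goes back to Holloway [1974]. For strongly convex objectives it converges linearly on polytopes, with a constant that is polynomial for the cube [Lacoste-Julien and Jaggi, 2015]. On strongly convex sets, a linear rate holds when the gradient stays away from zero [Levitin and Polyak, 1966]. Bredies *et al.* [2024] prove an asymptotic linear rate for gauge regularizers when the contact atoms are finitely many and linearly independent, under further growth conditions. Garber [2026] obtains a linear rate on the spectrahedron with a modified algorithm.

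Fully corrective methods are dual to regularized cutting-plane methods. Our upper bound uses the observation of Zhang and Sra [2025], made for a bundle-level method, that two visits to the same smooth piece force progress.

Recent lower bounds establish slow polynomial rates on strongly convex sets, either for the basic method [Halbey *et al.*, 2026] or in a dimension that grows with the horizon [Grimmer and Liu, 2026; arXiv:2612.16902]. Exponential examples are known for the unregularized Kelley method with adversarial choices among minimizers [Nesterov, 2004, §3.3], and for Wolfe's algorithm with the minimum-norm insertion rule [De Loera *et al.*, 2020]. Theorems 2 and 4 use the ordinary linear minimization rule, strongly convex objectives and no ties. The counter in our construction is in the spirit of Klee and Minty [1972]. Its combinatorics was suggested by the lexicographic structure of superincreasing knapsacks [Laurent and Sassano, 1992].

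## 3 The Fully Corrective Method for Group Norm Regularized Minimization

We recall the algorithm in §3.1 and state its complexity in §3.2.

### 3.1 Algorithm Description

Write $y_g$ for the vector $y$ with its entries outside $g$ set to zero. For the k-support norm, Algorithm 1 is exactly k-FCFW.

> **Algorithm 1:** Fully corrective Frank-Wolfe for (1).
>
> **Initialization:** $w^{(0)}=u^{(0)}=0$.
>
> **for** $t=1,2,\dots$ **do**
>
> (S1) Compute $y^{(t-1)}=-\nabla f(w^{(t-1)})/(2\lambda)$.
>
> (S2) Choose $g_t\in\arg\max_{g\in\mathcal G}\|y^{(t-1)}_g\|$ and store the atom $u^{(t)}=y^{(t-1)}_{g_t}$.
>
> (S3) Find weights $\alpha^{(t)}$ in the probability simplex that minimize
> $$G(\alpha)=f\Big(\sum_{i=0}^t\alpha_iu^{(i)}\Big)+\lambda\sum_{i=0}^t\alpha_i\|u^{(i)}\|^2.$$
>
> (S4) Set $w^{(t)}=\sum_i\alpha_i^{(t)}u^{(i)}$.

Dividing (1) by $2\lambda$ does not change the iterates, so **we take $\lambda=1/2$ in all constructions and proofs**. Define the *score* of an atom $u$ at $y=-\nabla f(w)$ by

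$$\ell(u;y)=\langle y,u\rangle-\tfrac12\|u\|^2.$$

Scores are the negative partial derivatives of $G$. Hence weights solve (S3) if and only if they are supported on the stored atoms of maximal score. By convexity, every other solution is then supported on those atoms too.

### 3.2 Convergence Analysis

**Definition 1.** *The loss is $L$-smooth if its gradient is $L$-Lipschitz. The iteration count $T(\epsilon)$ is the first $t$ with $F(w^{(t)})-F^*\le\epsilon\,(F(0)-F^*)$. A set $Z$ of coordinates is shattered by $\mathcal G$ if every subset of $Z$ equals $g\cap Z$ for some $g\in\mathcal G$. The VC dimension of $\mathcal G$ is the largest size of a shattered set.*

Throughout, $C$ denotes an absolute constant and $\bar w$ a minimizer of (1).

**Theorem 1.** *Let $\mathcal G$ be any group family and let $f$ be convex and $L$-smooth. Then*

$$F(w^{(t)})-F^*\le\Big(\frac{L}{L+2\lambda}\Big)^{\lfloor t/|\mathcal G|\rfloor}\big(F(0)-F^*\big).$$

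*Thus $T(\epsilon)\le|\mathcal G|\,\lceil(1+L/(2\lambda))\ln(1/\epsilon)\rceil$. With an instance-dependent prefactor, the error bound also holds with $|\mathcal G|$ replaced by the number of groups that maximize $\|\nabla f(\bar w)_g\|$.*

The proof is in Appendix A.1. For the k-support norm, $|\mathcal G|=\binom pk$. Our main result shows that a factor of this kind is necessary.

**Theorem 2.** *Let $k\ge2$, $p\ge2k-1$, $m=\lfloor(p-1)/(k-1)\rfloor$ and $N=m^{k-1}$. There is a piecewise quadratic loss on $\mathbb R^p$, which is $8\lambda$-smooth and $\lambda/(200m^2)$-strongly convex, for which every step of k-FCFW is uniquely determined and*

$$F(w^{(t)})-F^*\ \ge\ 2^{-Cp}\,25^{-t/N}\big(F(0)-F^*\big)\qquad\text{for all }t\ge0. \tag{2}$$

*In particular, $T(\epsilon)\ge\frac N4\big(\ln(1/\epsilon)-Cp\big)$.*

**Theorem 3.** *Let $\mathcal G$ be any family of groups of equal size with VC dimension $D\ge2$. There is a convex, piecewise quadratic, $8\lambda$-smooth loss for which every run of Algorithm 1 satisfies (2) with $N=2^{D-1}$.*

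The instances are described in §4, and both theorems are proved in Appendix A.3.

**Remark 1.** *Since $\binom pk\le p\,(5m)^{k-1}$, the bounds of Theorems 1 and 2 differ by a factor $O(p5^k)$ as $\epsilon\to0$. For $p=2k-1$, the condition number is an absolute constant. Proximal gradient then needs $O(\ln(1/\epsilon))$ iterations, whereas k-FCFW needs $\Omega(2^k\ln(1/\epsilon))$ for all $\epsilon\le e^{-2Cp}$. The instance of Theorem 2 only ever selects $N$ groups, and its proof applies unchanged to the family formed by them. For that family, Theorem 1 is tight up to an absolute factor.*

**Remark 2.** *Sauer's lemma states that $|\mathcal G|\le(ep/D)^D$ [Sauer, 1972]. For equal-size groups and $L\le8\lambda$, the worst-case value of $\limsup_{\epsilon\to0}T(\epsilon)/\ln(1/\epsilon)$ therefore lies between $2^D/8$ and $5(ep/D)^D$. So the method extends to generic group norms with a linear rate, but it is exponentially slow whenever the groups shatter many coordinates. An efficient implementation of (S2) does not prevent this.*

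One might hope to replace $p$ in Theorem 1 by the sparsity of the solution. This fails already for the proximity operator itself.

**Proposition 1.** *For $k=1$, $\lambda=1/2$ and every $p\ge5$, there is a quadratic loss with Hessian $(1+2/p)I$ for which $\bar w$ is a coordinate vector, $F(0)-F^*\le2$, and $F(w^{(p)})-F^*\ge1/(8p^2)$.*

The proof is in Appendix A.4. Finally, consider the classical constrained method, which adds a minimizer of the linearized objective and then minimizes over the hull of all collected points.

**Theorem 4.** *Let $B$ be the unit disc. For every $n\ge1$ there are a quadratic objective with condition number at most $5$ and an extreme starting point of $[0,1]^n\times B$ such that the classical method has error at least $2^{-Cn}25^{-t/2^n}$ at every iteration $t$.*

The proof is in Appendix A.5.

**Remark 3.** *The objective in Theorem 4 is a sum of one term for each factor. On the cube alone the method needs $O(n^2\ln(1/\epsilon))$ iterations [Lacoste-Julien and Jaggi, 2015], and on the disc alone it needs $O(\ln(1/\epsilon))$. Theorems 2–4 remain true if atoms of weight zero are discarded after each correction.*

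## 4 Hard Instances

All three exponential lower bounds come from one quadratic model.

### 4.1 A Counter

Fix $n\ge1$ and $m\ge2$, and put $d=n(m-1)$. Split $\{1,\dots,d\}$ into consecutive blocks $I_1<\dots<I_n$ of size $m-1$. A *pattern* is a set $S$ with at most one element in each block. There are $m^n$ patterns. We order them lexicographically, with larger elements more significant. We write $\mathbf 1_S$ for the indicator of $S$, and $v(S)=\sum_{i\in S}v_i$.

Let $a_i=4^i$. Let $Q$ be the $d\times d$ tridiagonal matrix with diagonal entries $h$ and adjacent entries $-h/3$. Its eigenvalues lie in $[h/3,5h/3]$.

A model atom is a triple $(S,e,\tau)$ consisting of a pattern, a vector $e$ supported on $S$, and a real *height* $\tau$. For weights $\alpha$ on the stored atoms, define

$$x=\sum\alpha(\mathbf 1_S+e),\qquad \xi=\sum\alpha\tau,\qquad v=Q(\omega a-x),\qquad z=-\xi/4,$$

where $\omega>0$ is small. The correction minimizes

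$$E(\alpha)=\tfrac12(x-\omega a)^\top Q(x-\omega a)+\tfrac18\xi^2+\tfrac12\sum\alpha(\tau^2+\|e\|^2) \tag{3}$$

over the simplex. Up to a common constant, an atom has score $v(S)-P$, where its *penalty* is

$$P=\tfrac12(\tau-z)^2+\tfrac12\|e\|^2-\langle v,e\rangle. \tag{4}$$

After each correction we store $(S,\chi v_S,z)$, where $S$ maximizes $v(S)$. The parameter $\chi\in\{0,1\}$ is fixed.

**Lemma 1.** *Let $0<\omega\le2^{-Cd}$. Suppose that either $\chi=0$ and $\omega^3\le h\le1$, or $\chi=1$ and $h=\omega^3$. Start from the single atom $(\emptyset,0,\omega^3)$. Then all weights and selected patterns are unique, and the run splits into rounds $r=0,1,\dots$ with these properties.*

1. *Round $0$ generates $\{d\},\{d-1\},\dots,\{1\},\emptyset$.*
2. *Every later round generates all $m^n$ patterns in decreasing order.*
3. *During round $r$, we have $\frac12\omega^35^{-r}\le|\xi|\le2\omega^3$ and $\|x\|,\|v\|\le\sqrt\omega$.*

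*Discarding atoms of weight zero does not change the run.*

Appendix A.2 gives the proof. The mechanism is as follows. An atom with empty pattern carries almost all the weight, so the error falls substantially only when that atom is replaced. Fresh atoms have better heights, and the correction gives them as much weight as the target $x\approx\omega a$ permits. Coordinates that reach their limit get $v_i<0$, and they advance like the digits of a counter. All other coordinates get a tiny $v_i>0$, because the atoms containing them are slightly older. The empty pattern is therefore selected only when the counter has run out.

### 4.2 The k-Support Norm

Take $n=k-1$, $\chi=0$ and $h=\eta:=1/(50m)$. We may assume $p=nm+1$, since further coordinates can be given the loss $w_i^2/2$ and are never selected.

Write $w=(w_0,x,x')$, where $x\in\mathbb R^d$ and $x'\in\mathbb R^n$ holds one *spare* coordinate for each block. For a large number $R$, put

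$$\xi=w_0-R,\qquad \sigma_j=x'_j+x(I_j)-1,\qquad v=Q(\omega a-x).$$

For $b\in\mathbb R^{m-1}$ and $\sigma\ge0$, define

$$\Psi(b,\sigma)=\max\Big\{\langle(0,b),q\rangle-5\eta\|q\|^2:\ q\in\mathbb R^m_+,\ \textstyle\sum_i q_i=\sigma\Big\},$$

and set $\Psi(b,-\sigma)=-\Psi(b,\sigma)$. The base loss is

$$f_0(w)=\tfrac12(x-\omega a)^\top Q(x-\omega a)+\tfrac18\xi^2-R\xi+\sum_{j=1}^n\Big[\Psi(v_{I_j},\sigma_j)-\sigma_j+\tfrac{21}2\eta\sigma_j^2\Big]. \tag{5}$$

The model atom $(S,0,\tau)$ *lifts* to the $k$-sparse vector with $w_0=R+\tau$, $x=\mathbf 1_S$ and all $\sigma_j=0$. The purpose of $\Psi$ is to make the largest entry of $-\nabla f_0$ in every block, spare coordinate included, exactly $1$.

### 4.3 Generic Group Norms

Let all groups have size $k$. Take $m=2$, $n=d=D-1$, $\chi=1$, $h=\omega^3$ and again $\eta=1/(50m)$. Label a shattered set $\{0,1,\dots,d\}$ and call the other coordinates spare. With $x=(w_1,\dots,w_d)$ and $\xi=w_0-R$, the base loss is

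$$f_0(w)=\tfrac12(x-\omega a)^\top Q(x-\omega a)+\tfrac18\xi^2-R\xi-\sum_{i\ne0}w_i. \tag{6}$$

A lift of $(S,e,\tau)$ is supported on any group that meets the shattered set in $\{0\}\cup S$. It has $w_0=R+\tau$, $x=\mathbf 1_S+e$, and ones on the spare coordinates of that group.

In both constructions, the final loss is $f_0$ plus two squared hinge terms. They steer the first two steps from $w^{(0)}=0$ and vanish afterwards.

## 5 Conclusion

The fully corrective Frank-Wolfe method converges linearly for every squared latent group norm and every smooth convex loss. In the worst case, however, it repeats a search through exponentially many supports for each digit of accuracy. For the k-support norm this happens even with a bounded condition number, so k-FCFW admits no guarantee comparable to that of proximal gradient.

These are worst-case results. The hard losses are piecewise quadratic and their data span an exponential range. When one group is uniquely best at the solution, Theorem 1 gives a fast asymptotic rate. We leave open the exact base of the exponential for the k-support norm, and whether the constant becomes polynomial under random perturbation of the data.

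## A Appendix

### A.1 Proof of Theorem 1

Let $w=\sum\alpha_iu_i$ be a convex combination of vectors that are each supported in a group, and let $y=-\nabla f(w)$. Convexity gives $F(w)\le G(\alpha)$. For every $w'$ we have $\langle y,w'\rangle\le\|w'\|_{\mathcal G}\max_g\|y_g\|$, and hence

$$F(w')\ge f(w)+\langle y,w\rangle-\tfrac12\max_g\|y_g\|^2.$$

This yields

$$G(\alpha)-F^*\le\tfrac12\max_g\|y_g\|^2-\sum_i\alpha_i\ell(u_i;y). \tag{7}$$

Put $\Delta_t=G(\alpha^{(t)})-F^*$. This sequence is nonincreasing, and $\Delta_0=F(0)-F^*$. For $i<j$, smoothness and convexity give

$$f(w^{(i)})\ge f(w^{(j)})-\langle y^{(j)},w^{(i)}-w^{(j)}\rangle+\tfrac1{2L}\|y^{(i)}-y^{(j)}\|^2. \tag{8}$$

At $y^{(j)}$, the average score under $\alpha^{(j)}$ is at least that under $\alpha^{(i)}$. So (8) implies $\Delta_i-\Delta_j\ge\frac1{2L}\|y^{(i)}-y^{(j)}\|^2$.

Suppose $g_{i+1}=g_{j+1}=g$. The atom $y^{(i)}_g$ is stored at time $j$, so (7) gives

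$$\Delta_j\le\tfrac12\|y^{(j)}_g\|^2-\ell(y^{(i)}_g;y^{(j)})=\tfrac12\|y^{(j)}_g-y^{(i)}_g\|^2\le L(\Delta_i-\Delta_j).$$

Any $|\mathcal G|+1$ consecutive selections contain a repetition. Therefore $\Delta_{t+|\mathcal G|}\le\frac L{L+1}\Delta_t$, which proves the first claim.

For the last claim, $\bar y=-\nabla f(\bar w)$ is a subgradient of $\frac12\|\cdot\|_{\mathcal G}^2$ at $\bar w$. Applying (8) at $\bar w$ gives $\|y^{(t)}-\bar y\|^2\le2L\Delta_t\to0$. Eventually only groups maximizing $\|\bar y_g\|$ are selected, and the same counting applies to them. □

### A.2 Proof of Lemma 1

Here $O(\cdot)$ hides factors of size $2^{O(d)}$ that are independent of $\omega$, $h$ and the iteration. The constant $C$ is taken large enough for all comparisons below. Let $A=\sum_i a_i$. Let $U=U_r$ be the height of the newest empty atom at the start of round $r$, so $U_0=\omega^3$. The induction will show that $|U_r|$ decreases.

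**Certifying a step.** At each step we specify *active* atoms and trial weights $\alpha^0\ge\omega$ on them, summing to one, such that:

(a) The active atoms are $(\emptyset,0,U)$ and atoms whose patterns have distinct least elements. They satisfy $|\tau|\le2|U|$ and $e=O(\omega|U|)$.

(b) The vector $Q(\omega a-\sum\alpha^0\mathbf 1_S)$ vanishes on every coordinate that occurs in an active pattern.

Let $\alpha$ minimize $E$ over real weights on the active atoms that sum to one. By (a), the nonempty active patterns contain a unitriangular $0/1$ submatrix, whose inverse has norm $O(1)$. So $E$ is strongly convex on this affine space, with modulus at least $h/O(1)$. By (b), its gradient at $\alpha^0$ is $O(U^2+h\omega|U|)$. Thus

$$\alpha=\alpha^0+O(U^2/h+\omega|U|)=\alpha^0+O(\omega^3). \tag{9}$$

In particular, $\alpha>0$ and the active scores are equal. If every other stored atom has a strictly lower score, then $\alpha$ is the unique solution of the correction.

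**Round 0.** Suppose $\{d\},\dots,\{i+1\}$ have been generated, where $0\le i\le d$, with heights $-\frac U4(1+O(\omega))$. Define $b$ by $b_0=b_{d+1}=0$ and

$$b_l=a_l\quad(1\le l\le i),\qquad 3b_l=b_{l-1}+b_{l+1}\quad(i<l\le d).$$

Solving the recurrence downward gives $0\le b_l\le b_{l-1}/2$ for $l>i$. Make all stored atoms active, and give $\{l\}$ the trial weight $\omega(a_l-b_l)$. Then (a) and (b) hold, and $v=\omega Qb+O(h\omega^3)$.

For $l<i$ we have $(Qb)_l\le-ha_l/3$, so $v_l<0$. If $i\ge1$, then $(Qb)_i\ge3ha_i/4$, so $v_i>0$. For $l>i$, the atom $\{l\}$ has the same score as the empty atom, which gives

$$v_l(1+O(\omega))=-U^2\big(\tfrac{25}{32}+O(\omega)\big)<0.$$

The next pattern is therefore $\{i\}$, or $\emptyset$ if $i=0$. The new atom has $e=O(\chi h\omega)=O(\omega U)$ and height

$$z=-\tfrac U4\Big(1-\tfrac54\omega\big(A-\textstyle\sum_l b_l\big)+O(\omega^2)\Big). \tag{10}$$Here $a_i\le\sum_l b_l\le\frac73a_i$ for $i\ge1$, and $b=0$ for $i=0$.

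**The invariant.** At the start of each round $r\ge1$, the following hold.

(H1) The atoms of round $r-1$ include $\emptyset$ and all singletons. The one with pattern $J$ has height $U(1+\varepsilon_J)$, where

$$\varepsilon_J=\omega c(J)+O(\omega^2),\qquad \varepsilon_J\ge\sum_{i\in J}\varepsilon_{\{i\}}-O(\omega^3).$$

The vector $c$ satisfies $c_1\ge1$, $c_{i+1}\ge c_i+1$ and $c_d=O(1)$.

(H2) These atoms have $e=O(\omega|U|)$ if $r=1$, and $e=O(U^2)$ if $r\ge2$.

(H3) All older atoms have $|\tau|\ge3|U|$.

For $r=1$ this follows from (10), with $c_i=\frac54\sum_l b_l$ evaluated at stage $i$.

Now fix $r\ge1$. Let $\nu_i$ be the sum of $a_l$ over those $l\le i$ in the block of $i$. Then $a_i\le\nu_i<\frac43a_i$, so the integers $\nu(S)$ order the patterns lexicographically. Suppose the round has so far generated exactly the patterns $S'>S$, with $e=O(U^2)$ and heights

$$\tau_{S'}=-\tfrac U4\Big(1-\tfrac54\omega(A-\nu(S'))+O(\omega^2)\Big). \tag{11}$$

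We show that the next atom has pattern $S$ and satisfies the same estimates.

*Step 1: active atoms.* Call $i$ *open* if $S$ has an element at least $i$ in the block of $i$. Otherwise call it *closed*. For closed $l$, let $B_l$ consist of $l$ and the elements of $S$ in higher blocks.

The patterns already generated in this round are exactly the sets $B_l\cup J$, where $l$ is closed and $J$ is a pattern in the blocks below that of $l$. For fixed $l$, call these atoms *class $l$*. The atoms of round $r-1$ form class $\infty$, whose base $B_\infty$ is the empty atom.

For open $i$, let $\pi(i)$ be the smallest closed index in a higher block, or $\infty$ if there is none. The active atoms are

$$B_\infty,\qquad B_l\ \ (l\text{ closed}),\qquad B_{\pi(i)}\cup\{i\}\ \ (i\text{ open}), \tag{12}$$

each taken from the indicated class. Every coordinate is the least element of exactly one of them, so (a) holds.

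*Step 2: weights.* Give each finite class $l$ total trial weight $\omega a_l$, and give class $\infty$ the rest. The finite classes have total weight

$$\beta=\omega\sum_{l\text{ closed}}a_l=\omega(A-\nu(S)).$$

Give the atom $B_{\pi(i)}\cup\{i\}$ the weight

$$\alpha_i^0=\begin{cases}\omega a_i,& i\notin S,\\ \omega\big(a_i-\sum_{l\text{ closed, in a lower block}}a_l\big),&i\in S.\end{cases}$$

Each base receives the remainder of its class. Since $\sum_{l<i}a_l<a_i/3$, all weights are at least $\omega$.

Among active atoms, a closed coordinate occurs exactly in its own class. An open coordinate occurs in its own atom and, if it belongs to $S$, in all classes of lower blocks. Hence $\sum\alpha^0\mathbf 1_{S'}=\omega a$, which gives (b) and (9). Equality of the active scores says that $\langle v,\mathbf 1_{S'}+e\rangle=O(U^2)$ for each active atom. Therefore $v=O(U^2)$.

*Step 3: the new height.* Put $\gamma=5/16$. Using (9), (11), (H1) and $\sum\alpha^0\nu(S')=\omega\langle\nu,a\rangle$, we get

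$$\xi/U=1-\gamma\omega^2\langle\nu,a\rangle-\big(\tfrac54-\gamma\omega A\big)\beta+\omega X(S)+O(\omega^3), \tag{13}$$

where

$$X(S)=\sum_{i\text{ open},\ \pi(i)=\infty}\alpha_i^0(c_i+\gamma\nu_i)=O(\omega).$$

Thus $z=-\xi/4$ satisfies (11) with $S'=S$. Errors in earlier heights enter (13) multiplied by weights of size $O(\omega)$, so the implied constants do not grow during the induction.

*Step 4: penalties.* For a stored atom $B_l\cup J$ of class $l$, put $\delta_l(J)=P(B_l\cup J)-P(B_l)$. For finite $l$, (4) and (11) give

$$\delta_l(J)/U^2=\tfrac12\gamma^2\omega^2\,\nu(J)\big(2\Gamma_l+\nu(J)\big)+O(\omega^3), \tag{14}$$

where $\Gamma_l=\nu(B_l)-\nu(S)$ is a positive integer that increases strictly with $l$. For class $\infty$,

$$\delta_\infty(J)/U^2=(1-z/U)\varepsilon_J+\tfrac12\varepsilon_J^2+\text{error},\qquad 1-z/U=\tfrac54+O(\omega). \tag{15}$$

By (H2), the error is $O(\omega^6)$ for $r\ge2$. It is $O(\omega^2)$ for $r=1$, when only $|J|\le1$ occurs.

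These formulas and (H1) imply two facts.

(i) $\delta_l(\{i\})$ is positive and strictly increasing in each of $i$ and $l$, including $l=\infty$.

(ii) $\delta_l(J)>\sum_{i\in J}\delta_l(\{i\})$ whenever $|J|\ge2$.

In (i), the case $l=\infty$ holds because (15) has order $\omega$ and (14) has order $\omega^2$. In (ii), the cross terms of $\nu(J)^2$ or $\varepsilon_J^2$ contribute at least $\gamma^2\omega^2U^2$, while the possible losses are $O(\omega^3U^2)$.

*Step 5: optimality and selection.* Equality of the active scores gives

$$v_i=\delta_{\pi(i)}(\{i\})>0\qquad(i\text{ open}).$$

All elements of $B_l\setminus\{l\}$ are open, so

$$v_l\le P(B_l)-P(B_\infty)<0\qquad(l\text{ closed}).$$

Consider a stored atom $B_l\cup J$. Every open $i\in J$ has $\pi(i)\le l$. By (i) and (ii), its score minus the active score is

$$v(J)-\delta_l(J)\le\sum_{i\in J}\delta_l(\{i\})-\delta_l(J)\le0.$$

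Equality holds only for the atoms in (12).

An older atom has $P\ge\frac12(\tau-z)^2-\frac12\|v\|^2\ge3U^2$ by (H3). Its pattern satisfies $v(J)\le O(\omega U^2)$, while the active score is $-P(B_\infty)\ge-U^2$. So it also has a strictly lower score. The correction is therefore uniquely solved by $\alpha$.

The open coordinates in one block share the same $\pi$. By (i), $v_i$ increases along them. Hence $S$ is the unique pattern that maximizes $v(S)$.

**Restoring the invariant.** The round ends with $U_{r+1}=\tau_\emptyset=-\frac U4(1+O(\omega))$. This gives (H2) and (H3) for the next round. By (11), it also gives the first formula of (H1), with $c=\frac54\nu$.

Since $\beta$ is affine in $\mathbf 1_S$ and $X(\emptyset)=0$, the second formula follows from (13) once we show that

$$X(S)\ge\sum_{i\in S}X(\{i\}).$$

If $i\notin I_n$, all of $I_n$ is closed at the pattern $\{i\}$, so $X(\{i\})=0$. If $i\in S\cap I_n$, every term of $X(\{i\})$ occurs in $X(S)$ with at least the same weight. All terms are nonnegative, which proves the inequality.

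Claim 3 now follows from $\xi=U_r(1+O(\omega))$, from $|U_r|/5\le|U_{r+1}|\le|U_r|/3$, and from $x,v=O(\omega)$.

**Discarding atoms.** Suppose $S\neq\emptyset$ has least element $i$. At $S$, each coordinate $l$ in a lower block is closed and has the atom $S\cup\{l\}$. At the next pattern, $i$ is closed with $B_i=S$, and each such $l$ is open with $\pi(l)=i$, so it keeps its atom. All other atoms in (12) are unchanged. At the end of a round, only the empty atom is replaced. In round $0$ every stored atom is active. So no atom that has received weight zero is ever needed again. □

### A.3 Proof of Theorems 2 and 3

Here $O(\cdot)$ hides factors of size $2^{O(p)}$ independent of $\omega$. Take $\omega=2^{-C'p}$ for a sufficiently large absolute constant $C'$, and set

$$U_0=\omega^3,\qquad R=\frac{2\eta}{5U_0}+4U_0.$$

**Curvature of the base losses.** The loss (6) is $1$-smooth, and $f_0-\xi^2/8$ is convex.

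Consider (5). For $\sigma>0$, the maximizer defining $\Psi$ is $q=((0,b)-\theta)_+/(10\eta)$, where $\theta$ is determined by $\sum q_i=\sigma$. The derivatives in $b$ are the corresponding entries of $q$, and $\partial_\sigma\Psi=\theta$. As $\sigma\downarrow0$, we have $q\to0$ and $\theta\to\max(0,\max_i b_i)$. Thus the odd extension is $C^1$ and piecewise quadratic, with

$$\nabla_b\Psi(b,0)=0,\qquad \partial_\sigma\Psi(b,0)=\max(0,\max_i b_i). \tag{16}$$

On a piece where $q$ has support $K$, the second derivative in the direction $(\dot b,\dot\sigma)$ is, up to sign,

$$\frac{\|(0,\dot b)_K\|^2-|K|\bar b^2}{10\eta}+2\bar b\dot\sigma-\frac{10\eta}{|K|}\dot\sigma^2,$$

where $\bar b$ is the mean of $(0,\dot b)$ on $K$. Its absolute value is at most $\|\dot b\|^2/(5\eta)+20\eta\dot\sigma^2$.

Since $\|Q\dot x\|^2\le\frac53\eta\,\dot x^\top Q\dot x$, the second derivative of $f_0$ lies between

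$$\tfrac14\dot\xi^2+\tfrac23\dot x^\top Q\dot x+\eta\|\dot\sigma\|^2\quad\text{and}\quad\tfrac14\dot\xi^2+\tfrac43\dot x^\top Q\dot x+41\eta\|\dot\sigma\|^2.$$

Cauchy–Schwarz gives $\|\dot\sigma\|^2\le m(\|\dot x\|^2+\|\dot x'\|^2)$ and $\|\dot x'\|^2\le m(\|\dot x\|^2+\|\dot\sigma\|^2)$. Hence (5) is $1$-smooth and $1/(400m^2)$-strongly convex. Again $f_0-\xi^2/8$ is convex.

**The base losses reproduce the model.** In both constructions, substituting lifted atoms shows that $G(\alpha)$ equals (3) plus a constant. It remains to check (S2) at the iterates of Lemma 1. In both cases $y_0=R+z$, which is large enough to force the selection of coordinate $0$.

For (5), put $M_j=\max(0,\max_{i\in I_j}v_i)$. By (16), $y$ equals $1+v_i-M_j$ at $i\in I_j$, and $1-M_j$ at the spare coordinate of that block. These entries are positive and at most $1$, and exactly one in each block equals $1$. So the top $k$ entries form the lift of the next model atom.

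For (6), $y$ equals $1+v_i$ at $i\le d$, $i\neq0$, and $1$ on the spare coordinates. A group containing $0$ has

$$\|y_g\|^2=(R+z)^2+(k-1)+\sum_{i\in g\cap\{1,\dots,d\}}(2v_i+v_i^2).$$

By shattering, every maximizing group meets $\{1,\dots,d\}$ in $\{i:v_i>0\}$. Its atom is a lift of the next model atom.

**The first two steps.** For a point $\tilde w$, a vector $\phi$ and a number $s>0$, define

$$H_{\tilde w,\phi,s}(w)=\tfrac1s\big(\langle\phi,w-\tilde w\rangle+\tfrac s2\big)_+^2.$$

This function is convex and $(2\|\phi\|^2/s)$-smooth, and its gradient at $\tilde w$ is $\phi$. It vanishes together with its gradient wherever $\langle\phi,w-\tilde w\rangle\le-s/2$.

Let $\hat w$ be a lift of $(\{d\},0,-4U_0)$. Define $\hat y$ by

$$\hat y_0=R+U_0,\qquad \hat y_i=1-\omega\ \ (1\le i<d),\qquad \hat y_d=1-2\eta,$$

with ones on the spare coordinates. Set

$$\phi_1=-\nabla f_0(\hat w)-\hat y,\qquad f_1=f_0+H_{\hat w,\phi_1,\eta},$$

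$$\phi_0=-\nabla f_1(0)-2\hat w,\qquad f=f_1+H_{0,\phi_0,R^2}.$$

We first check that the hinges are harmless. Coordinate $0$ of $\phi_1$ vanishes. For (6), $\phi_1=2\eta\mathbf 1_{\{d\}}+O(\omega)$. For (5), at $\hat w$ we have $v_d=-\eta+O(\omega)$ and, if $d\ge2$, $v_{d-1}=\eta/3+O(\omega)$. All other entries of $v$ are $O(\omega)$. In both cases at most $m+1$ entries of $\phi_1$ are not $O(\omega)$, and each is at most $3\eta$ in absolute value. The first hinge is therefore $1$-smooth.

At any lifted iterate of Lemma 1,

$$\langle\phi_1,w-\hat w\rangle=\begin{cases}-\eta+O(\sqrt\omega)&\text{for (5)},\\-2\eta+O(\sqrt\omega)&\text{for (6)}.\end{cases}$$

For (5), this uses that entry $d$ of $\phi_1$ exceeds its entry at $x'_n$ by $v_d+2\eta$. So the first hinge vanishes at all these iterates.

Next, $\phi_0=-\frac34R\,\mathbf 1_{\{0\}}+O(1)$, so the second hinge is $2$-smooth. At $\hat w$ and at all lifted iterates, $\langle\phi_0,w\rangle=-\frac34R^2+O(R)$, so it vanishes there. In total, $f$ is $4$-smooth and keeps the convexity bounds of $f_0$.

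By construction, $y^{(0)}=2\hat w$ and hence $u^{(1)}=2\hat w$. Also $-\nabla f(\hat w)=\hat y$, and

$$\ell(2\hat w;\hat y)=2\langle\hat y-\hat w,\hat w\rangle=2\big(5U_0(R-4U_0)-2\eta\big)=0=\ell(0;\hat y).$$

Thus $w^{(1)}=\hat w$, and this is unique by strict convexity in $w_0$. The atom $u^{(2)}$ selected from $\hat y$ is a lift of $(\emptyset,0,U_0)$, the starting atom of Lemma 1.

At every lifted model iterate, the active score is $R^2/2+O(1)$, while $0$ and $2\hat w$ have scores $O(1)$. These two atoms are therefore never used again. The hinges are nonnegative and vanish at the model iterates, so the corrections remain unique. From $w^{(2)}$ onward, Algorithm 1 follows Lemma 1 exactly.

**The error.** Let $\bar w$ combine lifts of $(\{i\},0,0)$, with weights $\omega a_i$, and a lift of $(\emptyset,0,0)$ with the remaining weight. The hinges vanish there, and $-\nabla f(\bar w)=(R,1,\dots,1)$. The right side of (7) is zero, so $\bar w$ is optimal.

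The function $F-\xi^2/8$ is convex and $\xi=0$ at $\bar w$. Hence $F(w)-F^*\ge\xi^2/8$ for all $w$. For $t\ge2$, the iterate $w^{(t)}$ belongs to a round $r\le1+t/N$, so

$$F(w^{(t)})-F^*\ge\frac{\omega^6}{800}\,25^{-t/N}.$$

This also holds for $t=0,1$, where $|\xi|\ge U_0$. Finally, (7) at $w=0$ gives $F(0)-F^*\le2\|\hat w\|^2\le\omega^{-6}$. This proves (2). □

### A.4 Proof of Proposition 1

Put $U=1/p$ and $L=1+2U$. Number the coordinates from $0$, and take

$$f(w)=\tfrac L2\|w-\mathbf 1_{\{0\}}\|^2-\sum_iw_i.$$

Then $\bar w=\mathbf 1_{\{0\}}$. For $w\ge0$,

$$F(w)-F^*=\tfrac L2\|w-\bar w\|^2+\tfrac12(\|w\|_1-1)^2.$$

The first atom is $2(1+U)\bar w$. The first correction equalizes its score with that of $0$, which gives $y_0=1+U$. So the second atom is $(1+U)\bar w$.

Suppose $j\le p-2$ other coordinate vectors have since been stored. Give each the weight

$$\beta=\frac{U(1+U)+U^2/(2L)}{1+j(1+U)^2},$$

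and give $u^{(2)}$ the rest. As $U\le1/5$, we have $j\beta\le1/2$ and $U^2/2<L\beta<1/2$.

Direct substitution shows that all these atoms have score $\frac12-L\beta>0$, and that

$$(1+U)(y_0-1)=U^2/2-L\beta<0.$$

The atoms $u^{(0)}$ and $u^{(1)}$ have nonpositive scores, so the weights are optimal. Every used coordinate has $0<y_i<1$ and every unused one has $y_i=1$. The next atom is therefore another coordinate vector.

At $t=p$ we get $\|w^{(t)}\|_1-1=U(1-j\beta)\ge U/2$, which proves the claim. □

### A.5 Proof of Theorem 4

Take $m=2$, $d=n$, $\chi=0$, $h=1/2$ and $\omega=2^{-C'n}$. On $[0,1]^n\times B$, minimize

$$\tfrac12(x-\omega a)^\top Q(x-\omega a)+\tfrac18\|\zeta-(0,5)\|^2.$$

The Hessian has eigenvalues in $[1/6,5/6]$, and the minimizer is $(\omega a,(0,1))$. Identify $(S,0,\tau)$ with the extreme point $(\mathbf 1_S,(\sin\tau,\cos\tau))$, and start from $(\emptyset,0,\omega^3)$.

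When the active heights are $O(|U|)$, the negative gradient in $\zeta$ is $\varrho(\sin z,\cos z)$, where

$$\varrho=1+O(U^2),\qquad z=-\xi/4+O(|U|^3).$$

The next atom has height $z$ and a pattern that maximizes $v(S)$. Up to a common constant, scores are $v(S)-P$ with $P=\varrho(1-\cos(\tau-z))$.

The proof of Lemma 1 now applies with the following changes.

- The correction is still a convex quadratic in $\alpha$ with the same $Q$-term. Its gradient along the affine space at $\alpha^0$ is $O(U^2)$, so (9) holds.
- For atoms of the current and previous rounds, $P=\frac12(\tau-z)^2+O(U^4)$. Since $U^2\le\omega^6$, this change and the change in $z$ are absorbed by the remainders in (10), (11) and (13)–(15).
- Older atoms have $P\ge\frac9{20}(\tau-z)^2\ge3U^2$, as Step 5 requires.

Every round after the first therefore takes $2^n$ steps. During round $r$, the error is at least $\zeta_1^2/8\ge\omega^625^{-r}/32$. Since $r\le1+t/2^n$, the theorem follows. □
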